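# Duplicates Force Sampling: From Streaming to Query Algorithms for Lipschitz Set Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

MinHash, HyperLogLog, and SetSketch cope with repeated elements by letting a few randomly selected elements decide the result. This work shows that, for quantities that tolerate a little noise, every streaming algorithm that tolerates repetitions can be replaced by one that inspects few elements. Let $f$ be any function on the subsets of an $N$-element universe that changes by at most 1 when an element is added. Suppose that a $p$-pass algorithm with $s$ bits of memory estimates $f$ on all streams of length $O(N^3\log(2/\varepsilon))$, in any order and with repetitions. Then $f$ can be estimated from $O(ps\,\varepsilon^{-1}\log(2/\varepsilon))$ adaptive membership queries with an additional error of $\varepsilon N$. For a mergeable summary, $O(s/\varepsilon)$ nonadaptive queries suffice, whatever its merge operation. Computation time is not bounded. Query lower bounds therefore become streaming lower bounds. In particular, a known query bound implies that for every $\delta>0$ there is an $\varepsilon>0$ such that estimating the maximum matching size of an $n$-vertex graph within $\varepsilon n$ requires $ps=\Omega(n^{1-\delta})$ if edges may repeat, and $ps=\Omega(n^{1/3-\delta})$ if they may not.

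## 1 Introduction

A data stream often represents a set. The same user, address, or edge is reported many times, and only its presence matters. Sketches for sets answer questions about such streams with very little memory. The best-known ones all use hashing to single out a few elements and ignore the rest. It is natural to ask whether some different principle could achieve much more.

We consider subsets $S$ of an ordered universe $U$ with $N\ge2$ elements. A stream is a finite sequence of elements, and its support is the set of elements that occur in it. The following notions make the question precise.

**Space and passes:** A $(p,s)$-algorithm reads the same stream $p$ times and has at most $2^s$ states, where $s\ge1$. Its transitions and its output may depend on the pass number, on a free read-only random string, and on fresh coins. A position counter, if needed, is part of the state.

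**Duplicate tolerance:** An algorithm estimates $f$ within $a$ if, on every fixed stream up to a stated length, its output differs from $f(\text{support})$ by at most $a$ with probability at least $2/3$. This is much weaker than idempotency and commutativity. The state may depend on the order and on the multiplicities in any way.

**Mergeability:** A mergeable summary is a $(1,s)$-algorithm with a randomized operation that combines two states into one [2]. The guarantee must also hold for the union of the supports when several streams are processed with the same random string and the states are merged. No algebraic law is assumed.

**Lipschitz condition:** A function $f:2^U\to\mathbb R$ is Lipschitz if $|f(S)-f(S')|\le|S\triangle S'|$. Examples are the cardinality and, for sets of edges, the matching size, the maximum cut size, and the number of connected components. A pair of sets is a subset of $U\times\{1,2\}$, so joint quantities like the intersection size are included.

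**Sampling:** A query algorithm learns about $S$ only by asking whether chosen elements belong to it. It is nonadaptive if it asks about a random set $C$ that does not depend on $S$. In that case $S\cap C$ is a coordinated sample, which is an idempotent, commutative, and mergeable sketch.

### 1.1 Motivation and Contributions

Ertl [11] derived SetSketch from requirements on a single register. If its values are ordered and merging is monotone, idempotent, and commutative, merging must take the maximum. This explains the design of cardinality sketches. It leaves open what duplicate tolerance alone implies for arbitrary states and arbitrary quantities.

Our main result, Theorem 1, is an exact simulation. With every set $S$ we associate a random stream whose support is a slightly noisy copy of $S$. The output distribution of any $(p,s)$-algorithm on this stream can be reproduced with $O(ps)$ expected queries to $S$ when the noise rate is constant. This has three consequences.

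1. For Lipschitz functions, $p$ passes and $s$ bits can be replaced by $O(ps\,\varepsilon^{-1}\log(2/\varepsilon))$ adaptive queries at an additional error of $\varepsilon N$ (Theorem 2).
2. For Lipschitz functions on sets of size at most $n$, a mergeable summary can be replaced by a coordinated sample of expected size $O(s/\varepsilon)$ at an additional error of $\varepsilon n$ (Theorem 3). The sample size does not depend on the universe.
3. Estimating the matching size within $\varepsilon n$, for a small constant $\varepsilon$, needs polynomial space or polynomially many passes, even if no edge is repeated (Theorem 4). This uses the query lower bound of [6].

The first two results assume correctness on inputs of roughly $N^3$ insertions, and they bound the number of queries but not the running time. Both have simple converses, so they characterize the Lipschitz functions that can be estimated within every fixed fraction of $N$ with small resources (Section 4.1). Both fail if the algorithm is promised that there are no duplicates (Theorem 5).

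### 1.2 Sketches for Sets

MinHash [9], HyperLogLog [13], and SetSketch [11] are union-composable, which means that the state is a function of the set and determines the state of any union. The closest earlier result is due to Cohen, Nelson, Sarlós, Singhal, and Stemmer [10]. They showed that after adding a random base set, a small pool of elements determines the state of a union-composable sketch, and they proved an analogue for linear sketches. This essentially gives Theorem 3 for $n=N$ and union-composable sketches. We take over the idea of a random base set. Their argument relies on the algebraic structure of the state, which general summaries and streaming algorithms do not have.

### 1.3 Simulation Theorems

Li, Nguyen, and Woodruff [18] showed that one-pass algorithms for very long streams with deletions can be replaced by linear sketches. Kallaugher and Price [16] showed limits of this equivalence for restricted streams. Our result is a counterpart in which repetitions take the place of deletions and sampling takes the place of linear measurements.

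Query lower bounds have been lifted to randomized communication by composing the function with a gadget [14]. Here the function stays the same. The opposite direction, from query algorithms to protocols or random-order streaming algorithms, is used in [8, 20].

### 1.4 Matching Size

Assadi, Kol, Saxena, and Yu [4] and Assadi and N [5] proved multi-pass lower bounds for approximating the matching size within a factor $1+\varepsilon$. The latter work shows that space $n^{o(1)}$ requires $\Omega(1/\varepsilon)$ passes, which is a constant for fixed $\varepsilon$. Theorem 4 raises this to a power of $n$. Bounds of that strength were obtained for the maximum cut by Fei, Minzer, and Wang [12] with a problem-specific analysis.

### 1.5 Further Related Work

Lemma 2 adapts the Hellinger distance proof of the set disjointness bound by Bar-Yossef, Jayram, Kumar, and Sivakumar [7]. Lemma 3 is a version of the clean protocols of Kamath, Price, and Woodruff [17], in which a player looks at its input only when necessary. The telescoping sum in Section 2.2 follows the pattern of Hyers' argument for almost additive maps [15]. The new ingredient is the stream that connects these tools.

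## 2 Methodology

We write $\|\cdot\|$ for the $\ell_1$ norm. For distributions $P$ and $Q$ let

$$\mathrm{TV}(P,Q)=\tfrac12\|P-Q\|,\qquad h^2(P,Q)=\tfrac12\sum_\tau\Big(\sqrt{P(\tau)}-\sqrt{Q(\tau)}\Big)^2 .$$

The Hellinger distance $h$ is a metric. Both $\mathrm{TV}$ and $h^2$ are jointly convex, so conditioning on further common randomness cannot decrease their expectations.

Suppose that an element is hidden in random background elements of constant density. An information argument shows that its effect on the state is $O(ps/N)$ on average in terms of $h^2$. However, the probability that a simulation must query the element is a total variation distance, which may be as large as $h$. Summing this over all elements would give only $O(\sqrt{Nps})$ queries.

Repetitions remove the square root. Inserting an element in two places has the sum of the two separate effects, up to an error of order $h^2$. If this holds at every scale, the effect of one insertion must be of order $h^2$. Otherwise repeated doubling would make it exceed 1.

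### 2.1 Stream Construction

The parameters are noise rates $\rho_x\in[0,1]$ for $x\in U$ and an integer $L\ge0$. The stream consists of $m$ blocks. Block $i$ carries a payload $u_i\in U\cup\{\bot\}$, where $\bot$ stands for no element. Put $w_\ell=\frac13(\frac23)^\ell$, so that

$$\sum_{\ell\ge0}w_\ell=1,\qquad\sum_{\ell\ge0}\frac{2^{-\ell-1}}{w_\ell}=6. \tag{1}$$

> **Algorithm 1: The random stream $\sigma(u)$**
>
> 1. For $\ell=0,\dots,L-1$, draw a set $T_\ell$ that contains each $x$ independently with probability $w_\ell\rho_x$. These sets are shared by all blocks.
> 2. For $i=1,\dots,m$, produce block $i$ with fresh randomness:
>    - Take a complete binary tree of height $L$ with leaves at level 0.
>    - For each node $J$ at a level $\ell<L$, draw $W_J\subseteq T_\ell$ by keeping each element independently with probability $1/4$.
>    - Mark a uniformly random leaf.
>    - For each leaf from left to right, form the union of the sets $W_J$ on its path to the root. Add $u_i$ if the leaf is marked and $u_i\ne\bot$. Output this set in increasing order.

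We call the output for one leaf a run. A run may be empty. The support of $\sigma(u)$ contains all payload elements, and its other elements lie in $\bigcup_\ell T_\ell$. By (1), this union contains $x$ with probability at most $\rho_x$.

### 2.2 Effect of a Single Insertion

Fix a $(p,s)$-algorithm and let $\omega$ denote all its randomness. Fresh coins are included by attaching an independent coin string to every triple of a pass, a run, and an element. No triple is used twice. Given $\omega$, each run therefore acts deterministically on the state.

Let $Y$ be the list of the states at the ends of all blocks in all passes. Let $P_u$ be the distribution of $Y$ on $\sigma(u)$, conditioned on $\omega$ and $T=(T_0,\dots,T_{L-1})$. We write $u[i\leftarrow x]$ for $u$ with its $i$-th entry replaced by $x$.

**Proposition 1.** *For every $i$ and every $u$ with $u_i=\bot$,*

$$\sum_{x\in U}\rho_x\,\mathbb E\,\mathrm{TV}\big(P_u,P_{u[i\leftarrow x]}\big)\le1728\,ps+2^{-L}\sum_{x\in U}\rho_x .$$

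*Proof.* Fix $x$. For a node $J$ in the tree of block $i$, let $P^J$ be defined like $P_u$, but with $x$ added to the set of every run below $J$. Let $\Delta_\ell$ be the average of $P^J-P_u$ over the nodes at level $\ell$. Then $\Delta_0=P_{u[i\leftarrow x]}-P_u$ and $\|\Delta_L\|\le2$.

For a node $J$ at level $\ell+1$ with children $J_0$ and $J_1$, define

$$R_J=P^J-P^{J_0}-P^{J_1}+P_u ,$$

and let $\bar R_\ell$ be the average of $R_J$ over these nodes. Then $\Delta_{\ell+1}=2\Delta_\ell+\bar R_\ell$, which gives

$$\|\Delta_0\|\le2\cdot2^{-L}+\sum_{\ell=0}^{L-1}2^{-\ell-1}\|\bar R_\ell\|. \tag{2}$$

It remains to bound $R_J$. Let $\Pi$ be the list of the states before the runs below $J_0$, between the runs below $J_0$ and $J_1$, and after the runs below $J_1$, in all passes. It takes at most $2^{3ps}$ values.

Condition on $\omega$, on the marked leaves, and on all sets $T_{\ell'}$ and $W_{J'}$ at levels other than $\ell$. These are independent of the sets at level $\ell$. The stream now has three parts:

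- the runs below $J_0$, determined by $W_{J_0}$;
- the runs below $J_1$, determined by $W_{J_1}$;
- all other runs, determined by the other sets $W_{J'}$ at level $\ell$.

Adding $x$ below a child is the same as adding $x$ to that child's set. Adding $x$ below $J$ is the same as doing this for both children.

By induction along the execution, $\Pi=\tau$ holds exactly when each part, entered in the states that $\tau$ prescribes, is left in the states that $\tau$ prescribes. Hence the event $\Pi=\tau$ is the intersection of three conditions, one on each part.

Condition in addition on $T_\ell$ and on all sets $W_{J'}$ at level $\ell$ except $W_{J_0}$ and $W_{J_1}$. These two are then independent. For $a,b\in\{0,1\}$, let $Q_{ab}$ be the distribution of $\Pi$ when $x$ is added to $W_{J_0}$ if $a=1$ and to $W_{J_1}$ if $b=1$. It has the form $Q_{ab}(\tau)=\alpha_a(\tau)\beta_b(\tau)$. Moreover, $Y$ is the same function of $\Pi$ in all four cases, because the third part is fixed. Convexity and Lemma 1 give

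$$\mathbb E\|R_J\|\le\mathbb E\|Q_{11}-Q_{10}-Q_{01}+Q_{00}\|\le8\,\mathbb E\big[h^2(Q_{10},Q_{00})+h^2(Q_{01},Q_{00})\big].$$

Now return to the first conditioning and apply Lemma 2 with $W=W_{J_0}$, with $Z$ consisting of $T_\ell$ and all other sets $W_{J'}$ at level $\ell$, with $c=3ps$, and with $\theta_x=w_\ell\rho_x$. The lemma also conditions on $W_{J_1}$, which cannot decrease the expected value of $h^2$. Therefore

$$\sum_x\rho_x\,\mathbb E\,h^2(Q_{10},Q_{00})\le\frac{36\,ps}{w_\ell}.$$

The same holds for $Q_{01}$, so $\sum_x\rho_x\mathbb E\|R_J\|\le576\,ps/w_\ell$. Together with (1) and (2),

$$\sum_x\rho_x\,\mathbb E\|\Delta_0\|\le3456\,ps+2\cdot2^{-L}\sum_x\rho_x .$$

Dividing by 2 completes the proof. ∎

### 2.3 Simulation

Let $k\ge1$ be an integer and $m=kN$. Draw labels $X_1,\dots,X_m$ independently and uniformly from $U$. For a set $S$, let $\sigma_S$ be the stream $\sigma(u)$ with $u_i=X_i$ if $X_i\in S$ and $u_i=\bot$ otherwise. Its distribution does not depend on any algorithm. It consists of $kN2^L$ strictly increasing runs, and its support $S'$ satisfies

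$$\Pr(x\in S')\le\rho_x\quad\text{for }x\notin S,\qquad\Pr(x\notin S')\le e^{-k}\quad\text{for }x\in S. \tag{3}$$

**Theorem 1.** *Fix $\rho$, $k$, and $L$. For every $(p,s)$-algorithm there is an adaptive query algorithm with the following property. For every $S\subseteq U$, its output has exactly the distribution of the output of the streaming algorithm on $\sigma_S$, and*

$$\sum_{x\in U}\rho_x\Pr(x\text{ is queried})\le k\Big(1728\,ps+2^{-L}\sum_{x\in U}\rho_x\Big).$$

*Proof.* The query algorithm draws $\omega$, $T$, and the labels, which needs no access to $S$. It then regards block $i$ as a player. The player's input bit says whether $X_i\in S$. Its private randomness consists of the sets $W_J$ and the marked leaf of its tree. In each pass, the players speak in order and announce the state at the end of their block. The transcript of this protocol is $Y$.

Lemma 3 samples $Y$ exactly while reading only some of the input bits. Reading bit $i$ is a query for $X_i$. The output is computed from the final state.

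By the same lemma, bit $i$ is read with conditional probability $\mathrm{TV}(P_{u[i\leftarrow\bot]},P_{u[i\leftarrow X_i]})$. The label $X_i$ is uniform and independent of $\omega$, $T$, and the other payloads. By Proposition 1, block $i$ contributes at most $\frac1N(1728\,ps+2^{-L}\sum_x\rho_x)$ to the sum. There are $kN$ blocks. ∎

## 3 Estimation

Theorem 1 makes no assumption about what the algorithm computes. We now apply it to quantities that are insensitive to the noise (3). In all proofs we assume that the given algorithm succeeds with probability $0.9$. This is achieved by taking the median of a constant number of independent copies, which changes $s$ by a constant factor.

### 3.1 Streaming Algorithms

**Theorem 2.** *Let $f$ be Lipschitz, $0<\varepsilon\le1$, and $k=\lceil\ln(10/\varepsilon)\rceil$. Suppose that a $(p,s)$-algorithm estimates $f$ within $a$ on all streams of length at most $2kN^3$, repetitions allowed. Then an adaptive query algorithm estimates $f$ within $a+\varepsilon N$, with probability at least $2/3$ on every set, using at most*

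$$O\Big(\frac{ps}{\varepsilon}\log\frac2\varepsilon\Big)$$

*queries. The implied constant is absolute.*

*Proof.* Use Theorem 1 with $\rho_x=\varepsilon/10$ and $L=\lceil\log_2N\rceil$. The stream has at most $2kN^2$ runs of length at most $N$. It is independent of the randomness of the streaming algorithm, so the output is within $a$ of $f(S')$ with probability at least $0.9$.

By (3), $\mathbb E|S\triangle S'|\le\varepsilon N/10$. Markov's inequality gives $|f(S)-f(S')|\le\varepsilon N$ with probability at least $0.9$.

The expected number of distinct queries is at most $10k(1728\,ps+1)/\varepsilon$. We abort when ten times this number is exceeded, which happens with probability at most $0.1$. The total failure probability is at most $0.3$. ∎

### 3.2 Mergeable Summaries

A mergeable summary can process the blocks separately. The queries then no longer depend on each other, and this also allows us to spread them evenly over a large universe.

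**Theorem 3.** *Let $f$ be Lipschitz, $1\le n\le N$, and $0<\varepsilon\le1$. Suppose that an $s$-bit mergeable summary estimates $f$ within $a$ on all sets of size at most $(1+\varepsilon)n$, whenever it is built with at most $2N^3$ insertions and $N$ merges, repetitions allowed. Then there is a random pair $(C,g)$ of a set $C\subseteq U$ and a function $g$ such that*

$$\Pr(x\in C)=O\Big(\frac{s}{\varepsilon n}\Big)\quad\text{for all }x\in U,$$

$$\Pr\big(|g(S\cap C)-f(S)|\le a+\varepsilon n\big)\ge\tfrac45\quad\text{for all }|S|\le n.$$

*In particular, $\mathbb E|S\cap C|=O(s/\varepsilon)$ for these sets.*

*Proof.* Call a random pair valid if it satisfies the second condition. We first show that for every probability vector $\lambda$ on $U$ there is a valid pair with

$$\sum_x\lambda_x\Pr(x\in C)\le\kappa:=\frac{17290\,s}{\varepsilon n}. \tag{4}$$

Call $x$ light if $\varepsilon n\lambda_x/10\le1$, and heavy otherwise. Put $\rho_x=\varepsilon n\lambda_x/10$ for light elements and $\rho_x=0$ for heavy ones. Let $L=\lceil\log_2N\rceil$.

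Use Algorithm 1 with one block for each $x\in U$. Its payload is $x$ if $x$ is a light element of $S$, and $\bot$ otherwise. Process each block from the initial state and merge the $N$ states in a fixed order. Let $S'$ be the union of the supports. Every element lies in $S\triangle S'$ with probability at most $\varepsilon n\lambda_x/10$, trivially so if it is heavy. Hence $|S\triangle S'|\le\varepsilon n$ with probability at least $0.9$, and the output is within $a+\varepsilon n$ of $f(S)$ with probability at least $0.8$.

To simulate this process, draw $\omega$ and $T$. Given these, the final states of the blocks are independent. For each light $x$, independently draw a pair of states $(q_x^0,q_x^1)$ from a maximal coupling of the two distributions for the payloads $\bot$ and $x$. For each heavy $x$, draw $q_x^0=q_x^1$ from the distribution for $\bot$. Put

$$C=\{x:q_x^0\ne q_x^1\}.$$

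The function $g$ selects $q_x^1$ for $x\in S\cap C$ and $q_x^0$ for all other $x$, merges these states, and returns the output. This has the same distribution as the process above, so the pair is valid.

For light $x$, $\Pr(x\in C)$ is the expected total variation distance in Proposition 1 with $m=p=1$. Thus $\sum_x\rho_x\Pr(x\in C)\le1729\,s$. Heavy elements are never in $C$, and (4) follows.

Mixtures of valid pairs are valid, so their vectors $(\Pr(x\in C))_{x\in U}$ form a convex set. Suppose that it were disjoint from the open convex set $\{v:v_x<2\kappa\text{ for all }x\}$. A separating hyperplane would give a probability vector $\lambda$ with $\sum_x\lambda_x\Pr(x\in C)\ge2\kappa$ for all valid pairs. This contradicts (4). ∎

For $n=N$ we have $\mathbb E|C|=O(s/\varepsilon)$. Discarding $C$ when it exceeds ten times this bound gives $O(s/\varepsilon)$ nonadaptive queries with success probability at least $0.7$. The elements of $C$ are in general not chosen independently, and the distribution of $C$ depends on the summary.

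### 3.3 Matching Size

For graphs on $n$ vertices, the universe consists of the $N=\binom n2$ vertex pairs, and membership queries are adjacency matrix queries. Let $\nu$ denote the size of a maximum matching. We use the following result.

**Theorem A** (Azarmehr, Behnezhad, Roghani, and Rubinstein [6]). *For every $\delta>0$ there is an $\varepsilon_0>0$ such that estimating $\nu$ within $\varepsilon_0n$ with probability at least $2/3$ requires $\Omega(n^{2-\delta})$ adjacency matrix queries, even for bipartite graphs.*

The restriction to bipartite graphs is needed only for part (b) below.

**Theorem 4.** *For every $\delta>0$ there is an $\varepsilon>0$ such that every $(p,s)$-algorithm that estimates $\nu$ within $\varepsilon n$ on $n$-vertex graphs, with edges in arbitrary order, satisfies*

*(a) $ps=\Omega(n^{1-\delta})$ if it works on streams of length $O(n^6\log n)$ with repeated edges;*

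*(b) $ps=\Omega(n^{1/3-\delta})$ even if it only works on bipartite graphs with every edge appearing once.*

*Proof.* We may assume $\delta<1/3$. Take $\varepsilon_0\le1$ from Theorem A for $\delta/2$, and put $\varepsilon=\varepsilon_0/6$.

(a) The function $\nu$ is Lipschitz. Apply Theorem 2 with accuracy parameter $\varepsilon_0/(n-1)$. The additional error is $\varepsilon_0n/2$, and the number of queries is $O(ps\,n\log n)$. Theorem A gives $ps=\Omega(n^{1-\delta/2}/\log n)$.

(b) Let the given algorithm work for graphs on $v$ vertices, where $v$ is large. For a smaller number of vertices $n$, set

$$\rho_x=\frac{\varepsilon_0}{10n},\qquad k=\Big\lceil\ln\frac{10n}{\varepsilon_0}\Big\rceil,\qquad L=\lceil\delta\log_2n\rceil,\qquad B=kN2^L .$$

Choose the largest $n$ with $2nB\le v$. Increasing a large $n$ by one multiplies $2nB$ by less than 3, so $v\le6nB=O(n^{3+\delta}\log n)$.

The double cover of a graph $G$ on $[n]$ has vertex set $[n]\times\{0,1\}$. For each edge $\{y,z\}$ of $G$ it has the edges $(y,0)(z,1)$ and $(z,0)(y,1)$. Let $f(G)$ be half its matching size. Then $f$ is Lipschitz, and $f(G)=\nu(G)$ if $G$ is bipartite.

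We construct an algorithm for $f$ on streams with at most $B$ strictly increasing runs. In each pass it numbers the maximal increasing runs $0,1,\dots$, which takes $O(\log n)$ bits. When the edge $\{y,z\}$ arrives in run $j$, it passes the edges

$$(y,0,t)(z,1,t+j)\quad\text{and}\quad(z,0,t)(y,1,t+j),\qquad t\in\mathbb Z_B,$$

to the given algorithm. Each new edge determines $\{y,z\}$ and $j$, so none is repeated. The new edges form a bipartite graph $H$, which we pad with isolated vertices to size $v$.

Let $G'$ be the support of the stream. Every matching in its double cover gives a $B$ times larger matching in $H$. Every vertex cover of the double cover gives a $B$ times larger vertex cover of $H$. By Kőnig's theorem, $\nu(H)=2Bf(G')$. We therefore obtain $f(G')$ within $\varepsilon v/(2B)\le\varepsilon_0n/2$.

Apply Theorem 1 to this algorithm and a bipartite input graph $G$. By (3), $\mathbb E|G\triangle G'|\le\varepsilon_0n/20$. As in the proof of Theorem 2, we obtain $\nu(G)$ within $\varepsilon_0n$ with probability at least $0.7$ from

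$$O\big(n\log n\cdot(p(s+\log n)+n^{1-\delta})\big)$$

queries. Theorem A gives $ps=\Omega(n^{1-\delta/2}/\log^2n)$. This is $\Omega(v^{1/3-\delta})$, because $(3+\delta)(1/3-\delta)<1-\delta/2$. ∎

For fixed $\varepsilon$, a constant number of passes and $n\operatorname{polylog}n$ bits suffice to find an almost maximum matching [19]. The exponent in (a) thus approaches the best possible value.

## 4 Comparison

This section compares the two streaming models with query algorithms, and shows what changes when duplicates are excluded.

### 4.1 Query Algorithms

An algorithm with $q$ adaptive queries is a $(q,q)$-algorithm. Pass $j$ records whether the $j$-th queried element occurs. An algorithm with $q$ nonadaptive queries is a $q$-bit summary that is merged by bitwise OR. Together with Theorems 2 and 3, this gives a characterization.

**Corollary 1.** *Let $f_N$ be Lipschitz functions on universes of size $N$. Consider the task of estimating $f_N$ within $\varepsilon N$ for every fixed $\varepsilon>0$, where streams have arbitrary order and may contain repetitions.*

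1. *It can be solved with polylogarithmically many passes and bits if and only if it can be solved with polylogarithmically many adaptive queries.*
2. *It can be solved by mergeable summaries of polylogarithmic size if and only if it can be solved with polylogarithmically many nonadaptive queries.*

*Both statements also hold with bounds that depend only on $\varepsilon$ in place of polylogarithmic ones.*

In this regime, idempotency and commutativity come for free with mergeability, since the bitwise OR has both properties.

The factor $1/\varepsilon$ in Theorems 2 and 3 cannot be removed. Split the universe into groups of size $d$ and let $f$ count the groups that $S$ meets. Watching a constant number of random groups estimates $f$ within $N/(10d)$ with $O(1)$ mergeable bits. For $\varepsilon=1/(10d)$, a query algorithm with additional error $\varepsilon N$ must distinguish the empty set from a set with one random element in each group. This takes $\Omega(d)=\Omega(1/\varepsilon)$ queries.

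### 4.2 Streams without Duplicates

Without duplicates, an algorithm can add up small contributions of all elements. This can be exponentially more efficient than sampling.

**Theorem 5.** *Let $n$ be a power of two and $N=2n$. There is a Lipschitz function that can be estimated within $n/2000$ in one pass with $O(\log n)$ bits if no element is repeated, by a summary that is mergeable for disjoint sets. On streams of length $O(n^3)$ with repetitions, the same accuracy requires $ps=\Omega(\sqrt n/\log n)$.*

*Proof.* Identify $S$ with a pair of vectors $y,z\in\{\pm1\}^n$. Let $M$ be the orthogonal Walsh–Hadamard matrix and $\Phi(S)=y^{\mathsf T}Mz/n$. Aaronson and Ambainis [1] proved that distinguishing $|\Phi|\le1/100$ from $\Phi\ge3/5$ requires $\Omega(\sqrt n/\log n)$ randomized queries.

Changing $d$ elements moves each vector by at most $2\sqrt d$ in Euclidean norm, so it changes $\Phi$ by at most $4\sqrt{d/n}$. Put $\gamma=1/100$ and

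$$f(S)=\min_{S'}\big(\gamma n\Phi(S')+|S\triangle S'|\big).$$

This function is Lipschitz. Since $4\gamma\sqrt{dn}-d\le4\gamma^2n$, it differs from $\gamma n\Phi$ by at most $0.04\,\gamma n$.

We have $\|y-Mz\|_2^2=2n(1-\Phi)$. By [3], a constant number of inner products of $y-Mz$ with random sign vectors determine $\Phi$ within $0.01$ with probability at least $2/3$. Without repetitions, each inner product is maintained by two additive counters of $O(\log n)$ bits. This estimates $f$ within $0.05\,\gamma n=n/2000$.

With repetitions, Theorem 2 for $\varepsilon=1/4000$ turns such an algorithm into $O(ps)$ queries that estimate $f$ within $0.1\,\gamma n$. They determine $\Phi$ within $0.14$, which separates the two cases. ∎

## 5 Conclusion

We have shown that any streaming algorithm can be simulated exactly with few queries on a suitable stream that contains noise and repetitions. For Lipschitz functions with additive error, this identifies multi-pass streaming with adaptive sampling up to polynomial factors, and mergeable summaries with nonadaptive sampling. It also transfers query lower bounds to streams without a new communication argument for each problem.

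Our results do not say which adaptive query algorithms can be realized in a single pass. They also leave open how many repetitions the simulation really needs. Fewer repetitions would directly improve the exponent $1/3$ in Theorem 4(b).

## References

[1] S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. STOC 2015.

[2] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. PODS 2012.

[3] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. J. Comput. Syst. Sci. 58, 1999.

[4] S. Assadi, G. Kol, R. R. Saxena, and H. Yu. Multi-pass graph streaming lower bounds for cycle counting, MAX-CUT, matching size, and other problems. FOCS 2020.

[5] S. Assadi and Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. STOC 2021.

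[6] A. Azarmehr, S. Behnezhad, M. Roghani, and A. Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. FOCS 2025.

[7] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. 68, 2004.

[8] E. Blais, J. Brody, and K. Matulef. Property testing lower bounds via communication complexity. Computational Complexity 21, 2012.

[9] A. Z. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.

[10] E. Cohen, J. Nelson, T. Sarlós, M. Singhal, and U. Stemmer. One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. SODA 2026. Revised version: arXiv:2411.06370.

[11] O. Ertl. SetSketch: Filling the gap between MinHash and HyperLogLog. arXiv:2101.00314, 2021.

[12] Y. Fei, D. Minzer, and S. Wang. Multi-pass streaming lower bounds for approximating Max-Cut. FOCS 2025.

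[13] P. Flajolet, É. Fusy, O. Gandouet, and F. Meunier. HyperLogLog: The analysis of a near-optimal cardinality estimation algorithm. AofA 2007.

[14] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[15] D. H. Hyers. On the stability of the linear functional equation. Proc. Natl. Acad. Sci. USA 27, 1941.

[16] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.

[17] A. Kamath, E. Price, and D. P. Woodruff. A simple proof of a new set disjointness with applications to data streams. CCC 2021.

[18] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.

[19] A. McGregor. Finding graph matchings in data streams. APPROX 2005.

[20] M. Monemizadeh, S. Muthukrishnan, P. Peng, and C. Sohler. Testable bounded degree graph properties are random order streamable. ICALP 2017.

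## A Proofs

**Lemma 1.** *Let $Q_{ab}(\tau)=\alpha_a(\tau)\beta_b(\tau)$ for $a,b\in\{0,1\}$ be four probability distributions with nonnegative factors. Then $h(Q_{00},Q_{11})=h(Q_{10},Q_{01})$ and*

$$\|Q_{11}-Q_{10}-Q_{01}+Q_{00}\|\le8\big(h^2(Q_{10},Q_{00})+h^2(Q_{01},Q_{00})\big).$$

*Proof.* We have $Q_{00}Q_{11}=Q_{10}Q_{01}$ pointwise. Since $h^2(P,Q)=1-\sum_\tau\sqrt{P(\tau)Q(\tau)}$, this gives the first claim, which is the cut-and-paste identity of [7]. It also gives

$$Q_{11}-Q_{10}-Q_{01}+Q_{00}=\big(\sqrt{Q_{11}}-\sqrt{Q_{00}}\big)^2-\big(\sqrt{Q_{10}}-\sqrt{Q_{01}}\big)^2 .$$

The norm is therefore at most $2h^2(Q_{00},Q_{11})+2h^2(Q_{10},Q_{01})=4h^2(Q_{10},Q_{01})$. The triangle inequality through $Q_{00}$ completes the proof. ∎

**Lemma 2.** *Let $Z$ be a random variable with finite range that determines a set $T\subseteq U$. Assume that $T$ contains each $x$ independently with probability $\theta_x\le1/3$. Given $Z$, let $W$ contain each element of $T$ independently with probability $1/4$.*

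*Let $\Pi(z,w)$ be defined for all values $z$ of $Z$ and all $w\subseteq U$. Assume that it takes at most $2^c$ values and that each preimage $\Pi^{-1}(\tau)$ is a product set $\mathcal A_\tau\times\mathcal B_\tau$. Let $D_x$ be the expectation over $Z$ of the squared Hellinger distance between the conditional distributions of $\Pi(Z,W)$ and $\Pi(Z,W\cup\{x\})$ given $Z$. Then*

$$\sum_x\theta_xD_x\le12c .$$

*Proof.* Generate $W$ in two steps. Let $V$ be a uniformly random subset of $T$, and let $W$ be a uniformly random subset of $V$. Write $T_x,V_x,W_x$ for the membership bits of $x$.

Fix $x$ with $\theta_x>0$ and put $V^-=V\setminus\{x\}$. This set is independent of $(T_x,V_x,W_x)$. For $t,b\in\{0,1\}$ define

$$\alpha_t(\tau)=\Pr(Z\in\mathcal A_\tau\mid V^-,T_x=t),\qquad\beta_b(\tau)=\Pr(W^b\in\mathcal B_\tau\mid V^-),$$

where $W^0=W\setminus\{x\}$ and $W^1=W\cup\{x\}$. Given $V^-$, the set $W^0$ is independent of $Z$. Hence $Q_{tb}=\alpha_t\beta_b$ is the distribution of $\Pi(Z,W^b)$ given $V^-$ and $T_x=t$. Put

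$$A_x=\mathbb E\,h^2(Q_{00},Q_{10}),\qquad B_x=\mathbb E\,h^2(Q_{10},Q_{11}),$$

where the expectations are over $V^-$.

*Step 1: $D_x\le3(2A_x+B_x)$.* Given $Z$, the distribution of $W$ is a mixture of those of $W^0$ and $W^1$. By convexity, $D_x$ does not decrease if we replace $W$ by $W^0$ and condition on $V^-$ as well. Thus

$$D_x\le\mathbb E\,\frac12\sum_\tau\mathbf 1[Z\in\mathcal A_\tau]\Big(\sqrt{\beta_0(\tau)}-\sqrt{\beta_1(\tau)}\Big)^2 .$$

The expression is linear in the indicator. Taking its conditional expectation given $V^-$ and $T_x$ gives

$$D_x\le\theta_xB_x+(1-\theta_x)\,\mathbb E\,h^2(Q_{00},Q_{01}).$$

By the triangle inequality and the first claim of Lemma 1,

$$h(Q_{00},Q_{01})\le h(Q_{00},Q_{10})+h(Q_{00},Q_{11})\le2h(Q_{00},Q_{10})+h(Q_{10},Q_{11}).$$

Since $(2y+z)^2\le3(2y^2+z^2)$, we get $\mathbb E\,h^2(Q_{00},Q_{01})\le3(2A_x+B_x)$, and Step 1 follows.

*Step 2: $\sum_x\theta_x(2A_x+B_x)\le4c$.* Write $\Pi=\Pi(Z,W)$ and measure information in nats. Given $V$, the pairs $(T_x,W_x)$ are independent over $x$. Therefore

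$$\sum_xI(T_x,W_x;\Pi\mid V)\le H(\Pi)\le c. \tag{5}$$

Suppose that a bit with mean $\pi$ selects one of two distributions $P_0,P_1$, and let $\bar P$ be their mixture. Relative entropy is at least $2h^2$. The mutual information between the bit and the sample is thus at least

$$2(1-\pi)h^2(P_0,\bar P)+2\pi h^2(P_1,\bar P)\ge2\pi(1-\pi)h^2(P_0,P_1),$$

by the triangle and Cauchy–Schwarz inequalities. We apply this in two cases.

- With probability $\theta_x/2$ we have $x\in V$. Then $T_x=1$, and the fair bit $W_x$ selects between $Q_{10}$ and $Q_{11}$. This contributes at least $\theta_xB_x/4$ to (5).
- Otherwise $W_x=0$. The bit $T_x$ has mean $\pi=\theta_x/(2-\theta_x)\le1/2$ and selects between $Q_{00}$ and $Q_{10}$. This contributes at least $(1-\theta_x/2)\cdot2\pi(1-\pi)A_x\ge\theta_xA_x/2$.

Summing over $x$ proves Step 2. The two steps give the lemma. ∎

**Lemma 3.** *Consider a protocol in which $m$ players broadcast finitely many messages from a finite alphabet in a fixed order. Player $i$ has a bit $b_i$ and independent private randomness. Let $P_b$ be the distribution of the transcript. There is an adaptive algorithm that, for every $b\in\{0,1\}^m$, samples from $P_b$ and reads $b_i$ with probability exactly $\mathrm{TV}(P_{b[i\leftarrow0]},P_{b[i\leftarrow1]})$.*

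*Proof.* For a partial transcript $y$, let $\beta_i^t(y)$ be the probability that player $i$ with bit $t$ sends its messages in $y$ when it receives the other messages in $y$. Then $y$ occurs with probability $\prod_i\beta_i^{b_i}(y)$. If player $i$ speaks next, we have $\sum_q\beta_i^t(yq)=\beta_i^t(y)$, and the factors of the other players do not change.

Put $\mu_i=\min(\beta_i^0,\beta_i^1)$. For the next speaker, $\sum_q\mu_i(yq)\le\mu_i(y)$. The algorithm extends $y$ as follows.

1. If $b_i$ has not been read, it chooses each message $q$ with probability $\mu_i(yq)/\mu_i(y)$ and appends it without reading $b_i$. With the remaining probability it reads $b_i$.
2. If $b_i$ has been read, now or earlier, it appends $q$ with probability proportional to $\beta_i^{b_i}(yq)-\mu_i(yq)$.

We claim that the algorithm reaches $y$ having read exactly the bits in a set $K$ with probability

$$\prod_{i\notin K}\mu_i(y)\prod_{i\in K}\big(\beta_i^{b_i}(y)-\mu_i(y)\big). \tag{6}$$

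This holds for the empty transcript. In a step of player $i$, only the $i$-th factor changes. If the bit stays unread, this factor becomes $\mu_i(yq)$. The total factor with which rule 2 is entered is

$$\big(\beta_i^{b_i}(y)-\mu_i(y)\big)+\Big(\mu_i(y)-\sum_q\mu_i(yq)\Big)=\sum_q\big(\beta_i^{b_i}(yq)-\mu_i(yq)\big).$$

This is exactly the normalizing constant of rule 2, so the factor becomes $\beta_i^{b_i}(yq)-\mu_i(yq)$. This proves (6). It also shows that situations with a zero denominator have probability zero.

Summing (6) over $K$ gives $P_b(y)$ for each complete transcript $y$. Summing only over sets $K$ that contain $i$ gives

$$P_b(y)-\min\big(P_{b[i\leftarrow0]}(y),P_{b[i\leftarrow1]}(y)\big).$$

The sum of this expression over $y$ is the claimed total variation distance. ∎
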